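# A Pinch of Sand: Near-Optimal Evasion of Boolean Linear Classifiers from Labels Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Lowd and Meek (2005) introduced the problem of finding the cheapest modification that changes the decision of a classifier which can only be queried for labels. For linear classifiers on $n$ Boolean features, they obtained a factor $2$ when all features have the same cost. We determine the query complexity of this problem for arbitrary costs, up to a constant factor in the exponent. When the signs of the coefficients are known, a factor $1+\varepsilon$ takes $n^{\Theta(1/\varepsilon)}$ queries, however large or unequal the costs and coefficients are. When the signs are unknown, it takes $n^{\Theta(\kappa+1/\varepsilon)}$ queries, where $\kappa$ is the ratio of the largest cost to the smallest. For unit costs, the exponent is $1/\varepsilon$ up to an additive constant. The algorithms are deterministic and run in polynomial time for fixed parameters. They also yield approximation schemes for minimum-cost sufficient reasons and for knapsack with hidden sizes.

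## 1 INTRODUCTION

Deployed classifiers often reveal their decisions and nothing else. A spammer learns whether a message went through, and a loan applicant learns whether an application was approved. Both would like to know the cheapest change that reverses an unfavorable decision. This task is called *evasion* in security, and *counterfactual explanation* or *recourse* in interpretability (Wachter et al., 2018; Ustun et al., 2019).

Lowd and Meek (2005) formalized it under the name of adversarial classifier reverse engineering (ACRE). For linear classifiers with continuous features, they reach a factor $1+\varepsilon$ under any linear cost, by estimating the coefficients with line searches. Boolean features, such as the presence of a word in a document, allow no line search. In that case their guarantee is a factor $2$, and it requires equal costs. Two questions have, to our knowledge, remained open. Can the factor $2$ be improved? And what can be guaranteed when some features are more expensive to change than others?

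We answer both. Section 2 gives the setting and the main result. Section 3 presents an approximation scheme for arbitrary costs when the signs of the coefficients are known, which is the core of the paper. Section 4 deals with unknown signs, and Section 5 gives the matching lower bounds. We conclude in Section 6.

**Contributions.** Our results hold for every linear classifier, with no assumption on margins or on the bit length of the coefficients.

- We construct $n^{O(1/\varepsilon)}$ tests that certify the near-optimality of a solution, although identifying the classifier can take exponentially many queries (Proposition 1).
- We deduce a $(1+\varepsilon)$-approximation for arbitrary costs and known signs (Proposition 2).
- We reduce unknown signs to known signs, at a price governed by the ratio between costs (Proposition 3).
- For unit costs, we improve the factor $2$ to $1+\varepsilon$ with $O_\varepsilon(n^{1/\varepsilon+3})$ queries (Proposition 4).
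- We show that the dependence on each parameter is necessary, even for randomized algorithms (Proposition 5).

Complete proofs are in the Appendix.

**Related work.** When the coefficients are known, the problem is a covering knapsack problem (Dalvi et al., 2004). In the query model, Nelson et al. (2012) extend the continuous result of Lowd and Meek (2005) to classifiers with a convex class. For discrete features, Stevens and Lowd (2013) prove exponential lower bounds for combinations of linear classifiers, and adapt the earlier attack to components with disjoint features. Blanc et al. (2022a) find optimal Hamming counterfactuals for all monotone classifiers, with a number of queries exponential in the optimal distance. For a single Boolean linear classifier, the best polynomial-query guarantee we know of is the factor $2$ for unit costs, and the factor $2\kappa$ that it implies in general.

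Learning the classifier first is not an option. Exact learning from labels is efficient for small nonnegative integer coefficients (Abasi et al., 2014), and comparisons between scores remove the restriction on the coefficients (Kane et al., 2017). From labels alone, it needs exponentially many queries in general. Solving knapsack exactly through a feasibility oracle is also exponential (Hausmann et al., 1981), and our lower bounds are hidden-set arguments of this classical kind.

Our scheme borrows three known ideas. Guessing the most expensive items and completing greedily goes back to Sahni (1975). Learning a halfspace from counterexamples by cutting planes is due to Maass and Turán (1994). Obtaining counterexamples from a short list of membership queries follows Hegedűs (1995) and Hellerstein et al. (1996). The new ingredient is the list itself, together with the proof that it certifies near-optimality.

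## 2 EVASION FROM LABELS

We fix notation in Section 2.1, introduce the parameter $\kappa$ in Section 2.2, and state the main result in Section 2.3.

### 2.1 Setting and notation

Let $n\ge2$ and $[n]=\{1,\dots,n\}$. For a vector $a$ and a set $S$, we write $a(S)=\sum_{i\in S}a_i$.

An unknown classifier accepts $x\in\{0,1\}^n$ when $\lambda^\top x\ge\lambda_0$. We are given a rejected example $\xi$, and we identify a modification of $\xi$ with the set $S$ of flipped features. With $w_i=\lambda_i(1-2\xi_i)$ and $T=\lambda_0-\lambda^\top\xi$, the classifier becomes
$$f(S)=\mathbf 1_{w(S)\ge T}.$$
A *query* submits a set $S$ and returns $f(S)$. As in Lowd and Meek (2005), the algorithm is given one accepted set $S_0$ and costs $c_1,\dots,c_n>0$. The costs and all other numerical inputs are rational. We set
$$\mathrm{OPT}=\min\{c(S): f(S)=1\}.$$
An algorithm *achieves ratio $\beta$* if it returns an accepted set of cost at most $\beta\,\mathrm{OPT}$. A randomized algorithm must do so with probability at least $2/3$ on every instance.

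### 2.2 Signs and spread

One often knows in which direction a feature acts without knowing by how much. A feature known to satisfy $w_i\le0$ is useless, so we delete it from the instance and from $S_0$. Let $P_0$ be the set of features known to satisfy $w_i\ge0$. The *spread* of the instance is
$$\kappa=\frac{\max_{i\in[n]}c_i}{\min_{i\notin P_0}c_i},$$
with $\kappa=0$ when $P_0=[n]$. The setting of the factor $2$ result is $P_0=\emptyset$ and $\kappa=1$.

### 2.3 Main result

Let $e(\beta,\kappa)$ be the infimum of the numbers $a$ such that some randomized algorithm achieves ratio $\beta$ with $O(n^a)$ queries on all instances of spread at most $\kappa$.

**Theorem 1 (Query complexity of evasion).**

1. *For all $\alpha\ge1$ and $\varepsilon\in(0,1]$, a deterministic algorithm achieves ratio $\alpha(1+\varepsilon)$ with $n^{\kappa/\alpha+O(1/\varepsilon)}$ queries. Its running time obeys the same bound, up to a factor polynomial in the input length.*
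2. *Uniformly over $\varepsilon\in(0,1/2]$ and $\kappa\ge0$,*
$$e(1+\varepsilon,\kappa)=\Theta(\kappa+1/\varepsilon).$$
3. *For fixed $\beta>1$, we have $e(\beta,\kappa)=\kappa/\beta+O(\sqrt\kappa)$ as $\kappa\to\infty$.*
4. *For unit costs and $\varepsilon\in(0,1)$, the optimal exponent for ratio $1+\varepsilon$ lies between $1/\varepsilon-1$ and $1/\varepsilon+3$, whether or not the signs are known.*

Thus **unequal costs are an obstacle only when a cheap feature has an unknown sign**.

## 3 A SCHEME FOR KNOWN SIGNS

In this section $w\ge0$, and the threshold $T$ is any real number. Local search with small exchanges is not enough here, since one expensive feature may have to be traded for very many cheap ones.

We instead maintain a *surrogate* $\hat f(S)=\mathbf 1_{v(S)\ge\theta}$ with positive weights $v$, and compare it with $f$ on a list of tests. Section 3.1 defines the tests, and Section 3.2 shows what passing them implies. The algorithm and its consequences follow in Sections 3.3 and 3.4.

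### 3.1 The tests

Let $U$ be a set of features. We rank $U$ in two ways, breaking ties by index.

- A *head* is a prefix of $U$ in the order of non-increasing $v_i/c_i$.
- A *light prefix* is a prefix of $U$ in the order of non-decreasing $v_i$.

Both may be empty. An *arc* of a light prefix $Z$ is a set of cyclically consecutive elements of $Z$ in the second order. The empty set and $Z$ count as arcs.

**Definition 1 (Tests).** *For an integer $k\ge4$, the family $\mathcal Q_k(U,v)$ consists of the sets*
$$\big((E\setminus Z)\,\triangle\,Y\big)\cup R,$$
*where $E$ is a head, $Z$ is a light prefix, $Y\subseteq U\setminus Z$ has at most $k$ elements, and $R$ is an arc of $Z$.*

Here $\triangle$ is the symmetric difference. There are at most $(|U|+1)^{k+4}$ tests. Taking $Z=\emptyset$ shows that they include every set within Hamming distance $k$ of a head.

### 3.2 Agreement implies near-optimality

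**Proposition 1 (Certificate of near-optimality).** *Let $f$ and $\hat f$ be linear classifiers on the subsets of $U$, with weights $w\ge0$ and $v>0$. Assume that they agree on $\mathcal Q_k(U,v)$, that $c_i\le\gamma$ for all $i\in U$, and that $f$ accepts a set $X$. Then some head is accepted by both classifiers, and the shortest such head $G$ satisfies*
$$c(G)\le c(X)+\frac8k\,c(X\setminus G)+300\gamma .$$

In other words, **if the surrogate passes the tests, its greedy solution is nearly optimal for the true classifier**. This holds even though the two classifiers may disagree on exponentially many sets.

The idea is to use the lightest features as sand on a balance. A random arc of $Z$ contains each feature of $Z$ with the same probability. Its expected true weight is therefore a known fraction of $w(Z)$, whatever the individual weights are. Its surrogate weight fluctuates by less than $g=\max_{i\in Z}v_i$.

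Adding arcs until the decision flips thus measures true scores, after rescaling, up to an error $g$. Every feature outside $Z$ has surrogate weight at least $g$, so measuring $k$ features at a time gives a relative error $O(1/k)$. Linearity then lets us add up these measurements along all of $X$. The proof is in Section A.1.

### 3.3 Description of the algorithm

To make $\gamma$ small, we guess the most expensive features of an optimal solution. For $L\subseteq[n]$, let
$$U_L=\{i\notin L:\ c_i\le c_j\text{ for all }j\in L\},$$
$$\mathcal T_k(v)=\{L\cup Q:\ |L|\le k,\ Q\in\mathcal Q_k(U_L,v)\}.$$

**Algorithm 1** (Evasion with known signs).

1. Set $k=\lceil300/\varepsilon\rceil$. If $[n]$ is rejected, report that no set is accepted.
2. Let $(v,\theta)\in\mathbb Q^{n+1}$ be the next point proposed by the ellipsoid method.
3. If $v_i\le0$ for some $i$, use this coordinate as a cut and return to step 2.
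4. Query all sets in $\mathcal T_k(v)$. If the surrogate mislabels one of them, use that set as a cut and return to step 2.
5. Return the cheapest accepted set in $\mathcal T_k(v)$.

**Proposition 2 (Known signs, arbitrary costs).** *Assume that $w\ge0$ and that some set is accepted. For every $\varepsilon\in(0,1]$, Algorithm 1 achieves ratio $1+\varepsilon$ with $n^{O(1/\varepsilon)}$ queries. Its running time is $n^{O(1/\varepsilon)}$ times a polynomial in the input length.*

Each round either removes a part of the parameter space or ends with a certificate. The proof is in Section A.2.

### 3.4 Immediate consequences

*Count features.* Suppose that feature $i$ can be moved by up to $m_i$ units in a known helpful direction, at cost $c_i$ per unit. Split it into $\lceil\log_2(m_i+1)\rceil$ Boolean pieces, of sizes $1,2,4,\dots$ and a remainder, whose subset sums are exactly $0,\dots,m_i$. Proposition 2 applies to the pieces.

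*Sufficient reasons.* A set $S$ is a sufficient reason for the label of $\xi$ if every example that agrees with $\xi$ on $S$ has that label. With known signs, this is decided by one query, at the least favorable completion. It is also a linear threshold condition on $S$ with nonnegative weights. Proposition 2 therefore finds a sufficient reason within a factor $1+\varepsilon$ of the cheapest one for the given example. The guarantees for general monotone functions (Blanc et al., 2022b; Gupta and Manoj, 2023) are instead relative to the worst example.

The maximization version follows as well, with a proof in Section A.3.

**Corollary 1 (Knapsack with hidden sizes).** *Consider a $0/1$ knapsack instance with known positive profits, and unknown nonnegative sizes and capacity. Given an oracle that tells whether a set fits, one can find a packing of profit at least $1-\varepsilon$ times the optimum with $n^{O(1/\varepsilon)}$ queries.*

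## 4 UNKNOWN SIGNS

We now allow weights of both signs. Section 4.1 reduces this case to the previous one, and Section 4.2 gives a direct algorithm for unit costs.

### 4.1 Finding enough positive features

Recovering all the signs can take exponentially many queries, but we do not need all of them.

**Proposition 3 (Reduction to known signs).** *Assume that $P_0\ne[n]$. Let $\alpha\ge1$ and $h=\lceil\kappa/\alpha\rceil$. With $O(n^{h+2})$ queries, one can compute a set $P$ such that*

1. *$w_i\ge0$ for all $i\in P$;*
2. *some accepted set $X$ satisfies $|X\setminus P|<h$ and $c(X)\le\alpha\,\mathrm{OPT}$.*

For $\alpha=1$ the reduction loses nothing: **some optimal solution uses fewer than $\kappa$ features whose sign we have not found**. It remains to enumerate these features and run Algorithm 1 on $P$. The proof is in Section A.4.

### 4.2 Unit costs

The algorithm of Lowd and Meek (2005) repeatedly drops one change or replaces two changes by one. We allow $k+1$ changes to be replaced by $k$. Enumerating both sides of an exchange would give an exponent close to $2k$. We halve it by taking the removed features from a single block of constant size.

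**Proposition 4 (Unit costs).** *Assume that $c_i=1$ for all $i$. For every $\varepsilon\in(0,1]$, a deterministic local search achieves ratio $1+\varepsilon$ with $O_\varepsilon(n^{\lfloor1/\varepsilon\rfloor+3})$ queries, without knowing any sign.*

The algorithm and its analysis are in Section A.5.

## 5 LOWER BOUNDS

Each of the two terms in the exponent comes from a family of instances with a single hidden solution.

**Proposition 5 (Hidden solutions).** *Let $1\le j\le n-1$ and $\beta\ge1$. Consider a randomized algorithm that achieves ratio $\beta$ with at most $q$ queries on one of the following classes.*

1. *Instances with unit costs and known signs. If $\beta<1+1/j$, then $q\ge\frac23\binom nj-1$.*
2. *Instances with costs in $\{1,\kappa\}$ and no known sign. If $\beta j<\kappa$, then $q\ge\frac23\binom{n-1}j-1$.*

The first part rules out a number of queries polynomial in both $n$ and $1/\varepsilon$. The second, with $j=\lfloor n/2\rfloor$, shows that **with unknown signs and unrestricted costs, every fixed ratio requires exponentially many queries**. The proof is in Section A.6, and Section A.7 assembles Theorem 1.

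## 6 Conclusion

We determined how many label queries are needed to evade a Boolean linear classifier at nearly minimal cost. The factor $2$ can be replaced by $1+\varepsilon$. With known signs this extends to arbitrary costs, and with unknown signs the exponent grows linearly with the spread.

For general costs, the constant in front of $1/\varepsilon$ in our exponent is large, so Algorithm 1 is not a practical attack. Finding the optimal constant remains open. Another natural question is whether the scheme extends to additive models with multi-valued features.

---

# Appendix

**Organization of the Appendix.** Section A proves the statements of the main text. It relies on three lemmas, which are collected in Section B and do not depend on Section A.

For the true classifier $(w,T)$ and a surrogate $(v,\theta)$, we define the *deficits*
$$\Delta(S)=T-w(S),\qquad \delta(S)=\theta-v(S).$$
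Each classifier accepts a set exactly when the corresponding deficit is nonpositive.

## A PROOFS

### A.1 Proof of Proposition 1: Certificate of near-optimality

Since $w\ge0$ and $X\subseteq U$, the head $U$ is accepted by $f$. All heads are tests, so the classifiers agree on them and $G$ exists. The claim is equivalent to
$$c(G\setminus X)\le(1+8/k)\,c(X\setminus G)+300\gamma.\tag{1}$$
This is immediate if $c(G)\le5\gamma$, so assume that $c(G)>5\gamma$.

**Choice of a scale.** Let $G^-$ be $G$ without its last element. Let $H$ be the shortest final segment of $G^-$ with $c(H)\ge4\gamma$, and let $F=G^-\setminus H$. Then $F$ is a head, $c(H)\le5\gamma$, and $c(G\setminus F)\le6\gamma$. Set
$$\mu=\frac{v(H)}{c(H)},\qquad u=\mu\gamma .$$
The number $\mu$ is a weighted average of the ratios $v_i/c_i$ over $H$. The ranking therefore gives
$$v_i\ge\mu c_i\quad(i\in F),\qquad v_i\le\mu c_i\le u\quad(i\notin G^-).\tag{2}$$
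Since $G^-$ is rejected and $G$ is accepted, $0<\delta(G^-)\le u$. Since $4u\le v(H)\le5u$, we get
$$4u\le\delta(F)\le6u.\tag{3}$$
Let $\sigma=-\delta(U)\ge0$. We distinguish two cases.

**Case (I): $\sigma\ge19u$.** The features outside $G^-$ have surrogate weight at most $u$ each, and more than $\sigma$ in total. Let $Z$ be the shortest light prefix with $v(Z)\ge19u$. Then $v_i\le u$ for all $i\in Z$, and $v(Z)\le20u$.

Let $F'$ be the shortest head with $\delta(F')\le-4u$. It exists because $\delta(U)\le-19u$, and it contains $G$. Its last element lies outside $G^-$, so $\delta(F')\ge-5u$ by Eq. (2).

We choose a head $E\in\{F,F'\}$ such that $B=E\setminus Z$ satisfies
$$\delta(B)\ge4u,\qquad\delta(B\cup Z)\le-4u.\tag{4}$$

- If $v(Z\setminus F)\ge10u$, take $E=F$. By Eq. (3), $\delta(B)\ge\delta(F)\ge4u$ and $\delta(B\cup Z)=\delta(F)-v(Z\setminus F)\le-4u$.
- Otherwise $v(Z\cap F')\ge v(Z\cap F)\ge9u$, and we take $E=F'$. Then $\delta(B)=\delta(F')+v(Z\cap F')\ge4u$ and $\delta(B\cup Z)\le\delta(F')\le-4u$.

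Both $B$ and $B\cup Z$ are tests, so $f$ rejects the first and accepts the second. Define
$$D=B\setminus X,\qquad H'=H\setminus(E\cup Z),\qquad A=X\setminus(E\cup Z\cup H).$$
Since $E\cup H\supseteq G^-$, we have $A\subseteq X\setminus G^-$. In particular, $v_i\le u$ on $A$.

We check that $w(H')\le w(Z)$. If $E=F'$, then $H'$ is empty. If $E=F$, then $B\cup H'=G^-\setminus Z$ is a test rejected by $\hat f$, hence by $f$. As $f$ accepts $B\cup Z$, the inequality follows.

Now $X\subseteq(B\setminus D)\cup Z\cup H'\cup A$, and $w\ge0$. Hence
$$w(B)<T\le w(X)\le w(B)-w(D)+2w(Z)+w(A),$$
so that $w(D)\le w(A)+2w(Z)$. By Eq. (4), Lemma 2 applies and gives
$$\sum_{i\in D}\min(v_i,u)\le(1+8/k)\,v(A)+90u.$$

It remains to convert weights into costs. We have $F\setminus X\subseteq D\cup Z$. By Eq. (2), $\mu c_i\le\min(v_i,u)$ on $F$, and $v(A)\le\mu\,(c(X\setminus G)+\gamma)$. Using $v(Z)\le20u$, we obtain
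$$\mu\,c(F\setminus X)\le(1+8/k)\,\mu\,\big(c(X\setminus G)+\gamma\big)+110\mu\gamma .$$
Divide by $\mu$, use $1+8/k\le3$, and add $c(G\setminus F)\le6\gamma$. This proves Eq. (1), with $119$ in place of $300$.

**Case (II): $\sigma<19u$.** We show that
$$v(U\setminus X)\le15\sigma.\tag{5}$$
By Eq. (2), this implies $\mu\,c(F\setminus X)\le285u$. Then $c(G\setminus X)\le291\gamma$, and Eq. (1) follows.

Let $Y$ consist of the four elements of $U\setminus X$ with the largest $v_i$, or of all of them if there are fewer than four. The test $U\setminus Y$ contains $X$. It is accepted by $f$, hence by $\hat f$, which means that $v(Y)\le\sigma$. Consequently, every element of $D_0=(U\setminus X)\setminus Y$ satisfies $v_i\le u'$, where $u'=\sigma/4$.

If $v(D_0)\le2\sigma$, Eq. (5) holds. Otherwise $D_0$ is nonempty, so $u'>0$. Let $Z$ be the shortest light prefix with $v(Z)\ge8u'$. Since $v(D_0)>8u'$, we have $v_i\le u'$ on $Z$ and $v(Z)\le9u'$.

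Take the head $E=U$ and $B=U\setminus Z$. Then
$$\delta(B)=v(Z)-\sigma\ge4u',\qquad\delta(B\cup Z)=-4u'.$$
Let $D=D_0\setminus Z$. The classifier $f$ accepts $U\setminus D\supseteq X$ and rejects the test $U\setminus Z$, so $w(D)<w(Z)$. Lemma 2, applied with $u'$ and $A=\emptyset$, gives $v(D)\le4v(Z)+10u'\le46u'$. Therefore
$$v(U\setminus X)\le v(Y)+v(Z)+v(D)\le59u'\le15\sigma.\qquad\square$$

### A.2 Proof of Proposition 2: Known signs, arbitrary costs

**Number of rounds.** Let $\mathcal K$ be the set of $(v',\theta')$ such that $v'>0$, $v'(S)>\theta'$ for every $S$ accepted by $f$, and $v'(S)<\theta'$ for every $S$ rejected by $f$.

We first show that $\mathcal K$ contains a ball of controlled size and position. Consider the system
$$v'_i\ge1\ \ (i\in[n]),\qquad v'(S)-\theta'\ge1\ \ (f(S)=1),\qquad\theta'-v'(S)\ge1\ \ (f(S)=0).$$
Choose $\eta>0$ such that every rejected set has $w(S)\le T-3\eta$. The point $\big((w_i+\eta/n)_i,\ T-\eta\big)$, multiplied by $n/\eta$, solves the system.

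The constraint matrix has entries in $\{-1,0,1\}$ and rank $n+1$. The system therefore has a vertex, whose coordinates are at most $(n+1)!$ in absolute value by Cramer's rule. On the ball of radius $1/(n+2)$ around this vertex, each left-hand side varies by less than $1$. This ball is thus contained in $\mathcal K$.

Every cut of Algorithm 1 keeps all of $\mathcal K$. Indeed, for $(v',\theta')\in\mathcal K$:

- if $v_i\le0$, then $v'_i>v_i$;
- if $f(S)=1$ and $v(S)<\theta$, then $v'(S)-\theta'>v(S)-\theta$;
- if $f(S)=0$ and $v(S)\ge\theta$, then $v'(S)-\theta'<v(S)-\theta$.

By Lemma 3 with radii $\rho_0=1/(n+2)$ and $\rho_1=(n+2)!$, the algorithm reaches step 5 after $\mathrm{poly}(n)$ rounds. Each round involves at most $(n+1)^{2k+4}$ tests, each handled in polynomial time. This gives the bounds on queries and time.

**Cost of the output.** At step 5, $f$ and $\hat f$ agree on $\mathcal T_k(v)$. Let $O$ be an optimal set. If $|O|\le k$, then $O\in\mathcal T_k(v)$ and we are done.

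Otherwise, let $L$ consist of the $k$ most expensive elements of $O$. Set $X=O\setminus L\subseteq U_L$ and $\gamma=\min_{i\in L}c_i\le c(L)/k$. The maps $Q\mapsto f(L\cup Q)$ and $Q\mapsto\hat f(L\cup Q)$ are linear classifiers on $U_L$, and they agree on $\mathcal Q_k(U_L,v)$. Proposition 1 provides an accepted set $L\cup G\in\mathcal T_k(v)$ with
$$c(L\cup G)\le\Big(1+\frac{300}k\Big)c(L)+\Big(1+\frac8k\Big)c(X)\le(1+\varepsilon)\,\mathrm{OPT}.\qquad\square$$

### A.3 Proof of Corollary 1: Knapsack with hidden sizes

Use the profits as costs, and call a set accepted when its complement fits. This defines a linear classifier $f$ with nonnegative weights. Let $W_L=[n]\setminus(L\cup U_L)$. Run Algorithm 1 with $k=\lceil308/\varepsilon\rceil$ and with the tests $W_L\cup Q$ in place of $L\cup Q$. Return the complement of its output. The bound on the number of rounds is unchanged.

Let $K$ be an optimal packing, of profit $p$. If $|K|\le k$, its complement is the test given by $L=K$ and $Q=U_L$.

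Otherwise, let $L$ consist of the $k$ most profitable items of $K$, so that $K\subseteq L\cup U_L$. Apply Proposition 1 to $Q\mapsto f(W_L\cup Q)$ and the corresponding restriction of the surrogate, with $X=U_L\setminus K$ and $\gamma=p/k$. The packing $K'=L\cup(U_L\setminus G)$ is the complement of an accepted test. It contains $X\setminus G$, so $c(X\setminus G)\le p$. Hence
$$p-c(K')=c(G)-c(X)\le308p/k\le\varepsilon p.\qquad\square$$

### A.4 Proof of Proposition 3: Reduction to known signs

**Construction of $P$.** Starting from $S_0$, remove elements one at a time as long as the set stays accepted. After $O(n^2)$ queries, we obtain an accepted set $S$ such that $S\setminus\{i\}$ is rejected for every $i\in S$. In particular, $w_i>0$ on $S$. Initialize $P=P_0\cup S$.

Next, search for $i\in S$ and $Y\subseteq[n]\setminus P$ with $|Y|=h$ such that $(S\setminus\{i\})\cup Y$ is accepted. If such a pair exists, add the elements of $Y$ to the rejected set $S\setminus\{i\}$ one at a time. The first element that changes the label has positive weight. Put it in $P$ and search again.

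There are at most $n$ searches, of $O(n^{h+1})$ queries each, and the first property holds throughout. When the last search fails, we have $w(S)-w_i+w(Y)<T\le w(S)$ for every pair $(i,Y)$. That is,
$$w(Y)<w_i\qquad\text{for all }i\in S\text{ and all }Y\subseteq[n]\setminus P\text{ with }|Y|=h.\tag{6}$$

**Construction of $X$.** Start from an optimal set $X$, and repeat the following step while $|X\setminus P|\ge h$.

- If $S\subseteq X$, replace $X$ by $S$.
- Otherwise, choose $i\in S\setminus X$ and $Y\subseteq X\setminus P$ with $|Y|=h$, and replace $X$ by $(X\setminus Y)\cup\{i\}$.

By Eq. (6), $X$ stays accepted. Each step decreases $|X\setminus P|$, so the process ends. In the second kind of step,
$$c_i\le\kappa\min_{j\notin P_0}c_j\le\alpha h\min_{j\notin P_0}c_j\le\alpha\,c(Y).$$
Thus the quantity $c(X\cap P)+\alpha\,c(X\setminus P)$ never increases. It is initially at most $\alpha\,\mathrm{OPT}$, and it is always at least $c(X)$. $\square$

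### A.5 Proof of Proposition 4: Unit costs

Let $k=\lfloor1/\varepsilon\rfloor+1$, so that $1/k<\varepsilon$. Choose an integer $b>k$, depending only on $\varepsilon$, such that
$$(1-k/b)(1+\varepsilon)\ge1+1/k.$$

**The algorithm.** We maintain an accepted set $S$, initially $S_0$. If $|S|<b$, it forms a single block. Otherwise we split it into $\lfloor|S|/b\rfloor$ blocks, each of size less than $2b$.

A *move* is a pair $(R,Y)$, where $R$ lies in one block, $Y\subseteq[n]\setminus S$, and $|Y|<|R|\le k+1$. If $(S\setminus R)\cup Y$ is accepted for some move, it replaces $S$ and we start again. Otherwise we return $S$. There are $O_\varepsilon(n^{k+1})$ moves in each round and at most $n$ rounds, which gives the query bound.

**Analysis.** At termination, every move satisfies
$$w(Y)-w(R)<T-w(S)\le0.\tag{7}$$
Let $O$ be optimal, and suppose that $|S|>(1+\varepsilon)|O|$. Set $A=O\setminus S$ and $D=S\setminus O\neq\emptyset$. Partition $A$ into $m=\lceil|A|/k\rceil$ sets $Y_1,\dots,Y_m$ of size at most $k$. We claim that there are disjoint sets $R_1,\dots,R_m\subseteq D$ such that each $(R_l,Y_l)$ is a move.

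If $|S|<b$, then $|D|-|A|=|S|-|O|>|A|/k$. Hence $|D|\ge|A|+m$, and we can take $|R_l|=|Y_l|+1$.

If $|S|\ge b$, cut the part of $D$ in each block into sets of size $k+1$, leaving at most $k$ elements per block. The number of covered elements is at least
$$|D|-\frac kb|S|=\Big(1-\frac kb\Big)|S|-|S\cap O|>\Big(1+\frac1k\Big)|O|-|S\cap O|\ge\frac{k+1}k|A|.$$
We obtain more than $|A|/k$ sets, hence at least $m$. This proves the claim.

Each unused $i\in D$ gives a further move $(\{i\},\emptyset)$. Altogether these moves, of which there is at least one, partition $D$ and $A$. Summing Eq. (7) over them yields $w(O)-w(S)<T-w(S)$. Then $O$ is rejected, a contradiction. $\square$

### A.6 Proof of Proposition 5: Hidden solutions

In both parts we construct $N$ instances with the same costs, sign information and initial set. They are indexed by sets $K$. Instance $K$ differs from a fixed reference labeling only at $K$, and $K$ is its only valid output.

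For such a family, fix the random bits of the algorithm and run it against the reference labeling for at most $q$ queries. At most $q+1$ sets are queried or returned. If $K$ is not among them, the run on instance $K$ is identical and fails. Averaging over $K$ and the random bits gives $2/3\le(q+1)/N$.

**Part 1.** For $K\subseteq[n]$ with $|K|=j$, let $w_i=1+1/j$ on $K$ and $w_i=1$ elsewhere. Let $T=j+1$ and $S_0=[n]$. A set is accepted exactly when it has at least $j+1$ elements or equals $K$. Since $\beta j<j+1$, the only valid output is $K$. Here $N=\binom nj$.

**Part 2.** Let $c_n=\kappa$, and $c_i=1$ for $i<n$. For $K\subseteq[n-1]$ with $|K|=j$, let $w_i=1$ on $K$, $w_i=-1$ on $[n-1]\setminus K$, and $w_n=2n$. Let $T=j$ and $S_0=\{n\}$. A set is accepted exactly when it contains $n$ or equals $K$. Since $\beta j<\kappa$, the only valid output is $K$. Here $N=\binom{n-1}j$. $\square$

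### A.7 Proof of Theorem 1: Query complexity of evasion

**Part 1.** If $\kappa=0$, this is Proposition 2. Otherwise, compute $P$ as in Proposition 3. For each of the at most $n^h$ sets $Y\subseteq[n]\setminus P$ with $|Y|<h$, run Algorithm 1 on the classifier $Q\mapsto f(Y\cup Q)$, $Q\subseteq P$, whose weights are nonnegative. Return the cheapest accepted set $Y\cup Q$ obtained.

For the set $X$ of Proposition 3, the run with $Y=X\setminus P$ gives cost at most $(1+\varepsilon)c(X)\le\alpha(1+\varepsilon)\mathrm{OPT}$. Since $h\le\kappa/\alpha+1$, the bounds on queries and time follow.

**Part 2.** The upper bound is Part 1 with $\alpha=1$. Proposition 5 gives
$$e(1+\varepsilon,\kappa)\ge\max\Big\{\frac1\varepsilon-1,\ \frac\kappa{1+\varepsilon}-1\Big\}.$$
For $\varepsilon\le1/2$, the first term is at least $\max\{1,1/(2\varepsilon)\}$. The right-hand side is therefore at least $\max\{1/(2\varepsilon),\kappa/3\}$.

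**Part 3.** Proposition 5 gives $e(\beta,\kappa)\ge\kappa/\beta-1$. For large $\kappa$, the upper bound is Part 1 with $\varepsilon=1/\lceil\sqrt\kappa\rceil$ and $\alpha=\beta/(1+\varepsilon)\ge1$.

**Part 4.** Combine Proposition 4 with the first part of Proposition 5 for $j=\lceil1/\varepsilon\rceil-1$. $\square$

## B TECHNICAL RESULTS

Section B.1 contains the two measurement lemmas behind Proposition 1. Section B.2 states the form of the ellipsoid method that we use.

### B.1 Weighing with sand

Throughout this section, $f$ and $\hat f$ are linear classifiers on the subsets of $U$, with weights $w\ge0$ and $v>0$. For a nonempty light prefix $Z$, we write
$$g=\max_{i\in Z}v_i,\qquad r=\frac{w(Z)}{v(Z)}\ge0.$$

**Lemma 1 (One measurement).** *Let $S\subseteq U\setminus Z$. Assume that $f$ and $\hat f$ agree on $S\cup R$ for every arc $R$ of $Z$. Let $0<t\le v(Z)$.*

1. *If $\delta(S)\ge t$, then $\Delta(S)\ge r(t-g)$.*
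2. *If $\delta(S)\le t$, then $\Delta(S)\le r(t+g)$.*

*Proof.* Divide a circle of circumference $v(Z)$ into consecutive half-open intervals of lengths $v_i$, $i\in Z$, in the order of $Z$. Mark the starting point of each interval. For $0<\ell<v(Z)$, choose $a$ uniformly on the circle, and let $R$ be the set of features whose mark lies in $[a,a+\ell)$.

Then $R$ is an arc, and it contains each feature of $Z$ with probability $\ell/v(Z)$. The union of the intervals of $R$ is obtained from $[a,a+\ell)$ by moving each endpoint forward to the first mark at or after it. Each endpoint moves by an amount in $[0,g)$. Therefore
$$\mathbb E[w(R)]=r\ell,\qquad|v(R)-\ell|<g.\tag{8}$$

Suppose that $\delta(S)\ge t$. If $t\le g$, it suffices to note that both classifiers reject $S$, so $\Delta(S)>0$. Otherwise take $\ell=t-g$. By Eq. (8), $v(R)<t\le\delta(S)$, so both classifiers reject $S\cup R$. Hence $\Delta(S)>w(R)$ for every outcome, and taking expectations proves the first claim.

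Suppose that $\delta(S)\le t$. If $t+g\ge v(Z)$, both classifiers accept $S\cup Z$, so $\Delta(S)\le w(Z)\le r(t+g)$. Otherwise take $\ell=t+g$. By Eq. (8), $v(R)>t\ge\delta(S)$, so both classifiers accept $S\cup R$. Hence $\Delta(S)\le w(R)$, and taking expectations proves the second claim. $\square$

The next lemma extends these measurements to exchanges of any size.

**Lemma 2 (Adding up measurements).** *Assume that $f$ and $\hat f$ agree on $\mathcal Q_k(U,v)$, with $k\ge4$. Let $u>0$, let $E$ be a head, and let $Z$ be a light prefix with $v_i\le u$ for all $i\in Z$. Assume that $B=E\setminus Z$ satisfies*
$$\delta(B)\ge4u,\qquad\delta(B\cup Z)\le-4u.$$
*Let $D\subseteq B$ and $A\subseteq U\setminus(B\cup Z)$, with $v_i\le u$ for all $i\in A$. If $w(D)\le w(A)+2w(Z)$, then*
$$\sum_{i\in D}\min(v_i,u)\le\Big(1+\frac8k\Big)v(A)+4v(Z)+10u.$$

*Proof.* The test $B$ is rejected and the test $B\cup Z$ is accepted, so $Z\ne\emptyset$ and $r>0$. Define
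$$s_i=\min(v_i,u)\quad(i\in D),\qquad s_i=-v_i\quad(i\in A).$$
Since $Z$ is a light prefix and $g\le u$, we have $g\le|s_i|\le u$ on $A\cup D$. Let $M=s(D)-v(A)$. We must show that $M\le8v(A)/k+4v(Z)+10u$, so we may assume that $M\ge0$.

*Measuring one group.* Let $Y\subseteq A\cup D$ satisfy $|Y|\le k$ and $-2u\le s(Y)\le4u$. The assumptions give $4u\le\delta(B)\le v(Z)-4u$. Hence $t=\delta(B)+s(Y)$ lies in $(0,v(Z)]$, and $\delta(B\triangle Y)\ge t$.

For every arc $R$, both $(B\triangle Y)\cup R$ and $B\cup R$ are tests. Lemma 1 therefore gives
$$\Delta(B\triangle Y)\ge r\big(\delta(B)+s(Y)-g\big),\qquad\Delta(B)\le r\big(\delta(B)+g\big).$$
Subtracting, we obtain
$$w(Y\cap D)-w(Y\cap A)\ge r\big(s(Y)-2g\big).\tag{9}$$

*Forming the groups.* We build a list with bounded partial sums, as in the one-dimensional Steinitz lemma. While $A$ has unlisted elements, append one of them if the sum of the listed $s_i$ is nonnegative, and append an unlisted element of $D$ otherwise. Such an element exists because $s(D)\ge v(A)$. All partial sums lie in $[-u,u]$.

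Let $D_1$ be the listed part of $D$. Then $|s(D_1)-v(A)|\le u$, so the list has at most $(2v(A)+u)/g$ elements. Cut it into consecutive groups of $k$ elements, the last one possibly smaller. Each group satisfies $|s(Y)|\le2u$.

The set $D\setminus D_1$ satisfies $s(D\setminus D_1)\le M+u$, so it has at most $(M+u)/g$ elements. Cut it into groups of four, the last one possibly smaller. Each group satisfies $0\le s(Y)\le4u$.

Thus Eq. (9) holds for every group. The total number $J$ of groups satisfies
$$J\le\frac{2v(A)+u}{gk}+\frac{M+u}{4g}+2.$$
Using $k\ge4$ and $g\le u$, this gives
$$2gJ\le\frac M2+\frac{4v(A)}k+5u.$$

*Summing.* The groups partition $A\cup D$. Adding up Eq. (9),
$$2r\,v(Z)=2w(Z)\ge w(D)-w(A)\ge r(M-2gJ)\ge r\Big(\frac M2-\frac{4v(A)}k-5u\Big).$$
Dividing by $r>0$ and rearranging completes the proof. $\square$

### B.2 The ellipsoid method

**Lemma 3 (Central cuts; Grötschel et al., 1988, Theorem 3.2.1).** *Given a dimension $d$ and rational radii $0<\rho_0\le1\le\rho_1$, the central-cut ellipsoid method deterministically proposes points $y_1,y_2,\ldots\in\mathbb Q^d$. After each proposal $y_j$, it is either stopped or given a nonzero vector $a_j\in\{-1,0,1\}^d$. Suppose that some ball of radius $\rho_0$, contained in the ball of radius $\rho_1$ around the origin, lies in every halfspace $\{z:a_j^\top z\le a_j^\top y_j\}$. Then the number of proposals and the total running time are polynomial in $d$ and in the encoding lengths of $\rho_0$ and $\rho_1$.*

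This is the cited theorem with the target volume chosen below that of a ball of radius $\rho_0$. A longer run would enclose that ball in an ellipsoid of smaller volume.
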